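# Re-weighting Bounds on the Advantage of Adaptive Label Queries for Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are expensive, it is natural to let the labels seen so far decide which point to label next. We determine how much this can help when the unknown function lies in a convex class and the estimand is linear, as in regression or in estimating the mean of a target population. The answer was known for learners that may measure arbitrary linear functionals. Krieg, Novak and Ullrich (2024) left open the case of learners that see only function values.

We show that every randomized adaptive learner with $m$ labels can be replaced by one that draws its $m$ points in advance and returns a weighted sum of their labels. On a symmetric class, the error grows by a factor of at most order $\sqrt m$ under a Hilbert norm and $m$ under any norm. More generally, the factor is $m^{1/p-1/q}$ for a class of type $p$ and a loss of cotype $q$. We show that this is tight up to constants for every finite $q$, and up to logarithms for $q=\infty$. Without symmetry, the bounds $\sqrt m$ and $m$ hold up to logarithms. Finally, for arbitrary bounded labels and squared loss, adaptivity gains only a constant factor, whatever the linear estimand.

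## 1 Introduction

In medicine, surveys and model evaluation, unlabeled units are plentiful and labels are costly. Our running example is a hospital that can examine $m$ patients and wants to predict an outcome in a target population. It may draw up the list of patients beforehand, or let each result guide the next choice. The second plan is slower and harder to run, so it is important to know what it can achieve.

For some classification problems the benefit is exponential, as when a threshold is located by bisection. We study the setting typical of regression, in which the hypothesis class is convex and the estimand is linear in the unknown function. For deterministic learners and symmetric classes, adaptivity reduces the worst-case error by at most a factor of two. Whether it can do much more for randomized learners was a long-standing question (Novak and Woźniakowski, 2008, Open Problem 20), until Heinrich (2023, 2024) found polynomial gains.

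How large can the gain be? Krieg, Novak and Ullrich (2024) bounded it for learners that may measure *any* linear functional of the unknown function. They named the corresponding question for function values as possibly the most interesting one that remained. This is the case that matters for learning, since a label is a function value.

We answer this question for compact convex classes of continuous functions, which include all closed, bounded and convex classes on a finite pool. The table gives our bounds on the factor by which adaptivity can reduce the error at a budget of $m$ labels. They hold at constant confidence, with or without Gaussian label noise, and do not depend on the dimension or the size of the pool.

| Class | Hilbert norm | Any norm |
|---|---|---|
| Ball of a Hilbert space | $O(1)$ | $O(\sqrt m)$ |
| Convex and symmetric | $O(\sqrt m)$ | $O(m)$ |
| Convex | $O(\sqrt m\log m)$ | $O(m\log^{3/2}m)$ |

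All six exponents are optimal. For the class of all bounded labelings, we improve $\sqrt m$ to a constant.

Our weights resemble those of Johansson, Shalit, Kallus and Sontag (2020). They control the error on a target population by the distance between that population and a re-weighted sample, measured in a representation, and they choose weights that trade this distance against their norm. We use a similar quantity to constrain a competing learner. An accurate adaptive learner, run on a suitable random function, must select a sample that can be balanced in a given representation. We then show that this balance extends to functions that were *not* in the representation. Neither the sample nor the weights depend on such a function, so together they form a non-adaptive learner for it.

### Notation and terminology

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm in which error is measured. The symbols $g_j$ and $\xi_t$ denote independent standard normal variables. For a tuple $A=(x_1,\dots,x_m)$, $f(A)$ is the column vector of the values $f(x_t)$. A tuple $W=(w_1,\dots,w_m)$ of vectors is identified with the map $y\mapsto\sum_t y_tw_t$.

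## 2 Learners and estimands

**Assumption 1 (Convex class, linear estimand).** The domain $\mathcal X$ is a compact metric space, and $\mathcal F\subset C(\mathcal X)$ is nonempty, convex and compact in the uniform norm. The estimand $S$ is a linear map from the span of $\mathcal F$ to a separable Banach space $\mathcal Z$, and is continuous on $\mathcal F$. Labels may be requested on a nonempty closed set $\mathcal X_0\subseteq\mathcal X$.

For a target distribution $Q$, regression corresponds to $Sf=f\in L_2(Q)$ and mean estimation to $Sf=\mathbb E_Qf$. We do not require $Q$ to overlap with $\mathcal X_0$.

**Definition 1 (Learners).** A *learner with $m$ labels* draws a seed $\omega$. For $t=1,\dots,m$, it picks $x_t\in\mathcal X_0$ as a function of $(\omega,y_1,\dots,y_{t-1})$ and observes
$$y_t=f(x_t)+\sigma\xi_t,$$
where $\sigma\ge0$ is known. It outputs $\hat S(\omega,y)\in\mathcal Z$. All maps are measurable and defined for all real labels.

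- The learner is *non-adaptive* if the points depend only on $\omega$.
- It is a *weighting learner* if, in addition, $\hat S=w_0+\sum_ty_tw_t$, where the $w_t$ depend only on $\omega$.
- It is *$(r,\delta)$-accurate* if $\Pr(\|\hat S-Sf\|>r)\le\delta$ for every $f\in\mathcal F$.

After subtracting a fixed member of the class, which only changes $w_0$, we may assume that $0\in\mathcal F$. The class is *symmetric* if $\mathcal F=-\mathcal F$. In that case, $\|\cdot\|_{\mathcal F}$ denotes the norm whose unit ball is $\mathcal F$.

**Definition 2 (Type and cotype).** A symmetric class has *type* $p\in[1,2]$ with constant $T\ge1$ if
$$\mathbb E\Big\|\sum_{j=1}^kg_jf_j\Big\|_{\mathcal F}\le Tk^{1/p}\qquad\text{for all }k\text{ and all }f_1,\dots,f_k\in\mathcal F.$$
The space $\mathcal Z$ has *cotype* $q\in[2,\infty]$ with constant $\Gamma\ge1$ if, for all finite families in $\mathcal Z$,
$$\Big(\sum_j\|z_j\|^q\Big)^{1/q}\le\Gamma\,\mathbb E\Big\|\sum_jg_jz_j\Big\|.$$

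Every symmetric class has type 1, and Hilbert balls have type 2, both with $T=1$. Every space has cotype $\infty$, and Hilbert spaces have cotype 2, both with $\Gamma=\sqrt{\pi/2}$.

## 3 Related work

**The adaption problem.** The factor-two bound for deterministic learners goes back to Bakhvalov (1971) and Gal and Micchelli (1980). For randomized learners, Novak (1992) found a gain of $\sqrt m$ on the non-symmetric class of monotone functions. Heinrich (2023, 2024) obtained polynomial gains on balls of mixed-norm spaces, and Kunsch, Novak and Wnuk (2023) did so with arbitrary linear measurements.

The closest work is Krieg, Novak and Ullrich (2024); see also the survey of Krieg and Ullrich (2026). With arbitrary linear measurements, they obtain the exponents in the first two rows of our table, and the exponents $1$ and $3/2$ in the third. Their non-adaptive method is even deterministic. Their argument uses widths of convex sets, and extends to function values when the goal is to recover $f$ in the uniform norm. We know of no earlier bound for function values and a general estimand. Remark 1 shows that no such bound is possible with a deterministic method.

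**Active learning.** Exponential gains in classification are studied by Dasgupta (2005). For Hölder regression, Castro, Willett and Nowak (2005) show that active learning does not improve the rate. Such results concern a particular class and loss. Ours compare the two kinds of learner without computing the rate of either.

**Sample weighting.** Weights that minimize a distributional distance appear in Huang et al. (2006), Kallus (2020) and Johansson et al. (2020). Chen, Valiant and Valiant (2020) compute near-optimal weights for bounded labels under a given non-adaptive design. We borrow their relaxation to correlation matrices in Section 6.

**Gaussian inputs and stability.** Optimal kernel imbalance is known to equal a Gaussian posterior variance (Huszár and Duvenaud, 2012). Gaussian conditioning under adaptive measurements is classical (Traub, Wasilkowski and Woźniakowski, 1988), as is its use for lower bounds (Heinrich, 1992). We also use the leave-one-out formula of least squares, and the principle that stability implies generalization (Bousquet and Elisseeff, 2002). The new step is to apply this principle to the *queries* of an arbitrary adaptive learner.

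## 4 Bounds on the advantage of adaptive learners

Fix an $(r,\delta)$-accurate learner with $m\ge1$ labels and $r>0$, and fix $\varepsilon\in(0,1/10]$. We construct a weighting learner in four steps.

1. We associate balancing weights and a Gaussian input with any list of $k$ functions from the class.
2. We show that, on this input, the learner selects a sample with small imbalance.
3. We show that a typical function stays balanced when it is removed from the list.
4. We use the minimax theorem to obtain one distribution over samples and weights that serves the whole class.

### 4.1 Representations and balancing weights

A *representation* is a list $\Phi=(\varphi_1,\dots,\varphi_k)\in\mathcal F^k$. Let $k$, $b\ge0$ and $c>0$ be parameters, chosen in the proof of Theorem 1, such that
$$k\ge\frac{m(1+b)^2}{\varepsilon^2},\qquad \Pr\Big(c\sum_{j=1}^k(b+g_j)\varphi_j\in\tfrac12\mathcal F\Big)\ge1-\varepsilon\quad\text{for all }\Phi\in\mathcal F^k.\tag{1}$$

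To keep matrices invertible, we add a fixed background. Let $(e_l)_{l\ge1}$ be dense in $\mathcal F$, and let $\beta_l=\sqrt{2\ln(2^{l+1}/\varepsilon)}$. With further independent standard normals $g'_l$, define the random input
$$u=c\sum_{j=1}^k(b+g_j)\varphi_j+\sum_{l\ge1}2^{-l-2}\big(1+g'_l/\beta_l\big)e_l.$$
With probability at least $1-\varepsilon$, we have $|g'_l|\le\beta_l$ for all $l$. The second sum then lies in $\frac12\mathcal F$. Together with (1), this gives
$$\Pr(u\notin\mathcal F)\le2\varepsilon.\tag{2}$$

Write $u=\bar u+\sum_{\psi\in\Psi}g_\psi\psi$, where $\bar u$ is the mean and $\Psi$ lists the functions $c\varphi_j$ and $2^{-l-2}e_l/\beta_l$. The set $\mathcal F-\mathcal F$ is compact, convex and symmetric, and $S$ is continuous on it. Hence $S$ commutes with absolutely summable combinations of members of $\mathcal F$, which covers all series below.

For a tuple $A$, define
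$$K(A)=\sigma^2I+\sum_{\psi\in\Psi}\psi(A)\psi(A)^\top,\qquad W(A)=\sum_{\psi\in\Psi}(S\psi)\,\psi(A)^\top K(A)^{-1}.$$
Let $K_0(A)\preceq K(A)$ be the matrix obtained by omitting the functions $c\varphi_j$.

When $Sf=\mathbb E_Qf$, the weights $W(A)$ minimize
$$\mathrm{MMD}^2\Big(Q,\sum_tw_t\delta_{x_t}\Big)+\sigma^2|w|^2,$$
where the maximum mean discrepancy is taken for the kernel $\sum_\psi\psi(x)\psi(x')$. This is the trade-off between imbalance and weight norm of Johansson et al. (2020), with signed weights. For a general estimand, we define the *residual* of $f$ and the *imbalance* of $A$ by
$$R_Af=Sf-W(A)f(A),\qquad \mathcal I(A)=\mathbb E\|Z_A\|,\qquad Z_A=\sum_{\psi\in\Psi}g_\psi R_A\psi-\sigma W(A)\xi.$$
The expectation is over fresh Gaussian variables, with $A$ fixed.

**Redundant queries.** We may assume that $K_0(A)\succ0$ for every tuple the learner can select. For $\sigma>0$ this is automatic.

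For $\sigma=0$, it says that the evaluations at $A$ are linearly independent on $\mathcal F$. If a proposed point violates this, its label is a linear combination of earlier labels, with coefficients computable from $K_0$. We supply that label without making the query. At the end, we pad the sample with the first points of a fixed dense sequence in $\mathcal X_0$ that preserve independence. This is possible until the sample size reaches $m$ or the dimension of the span of $\mathcal F|_{\mathcal X_0}$. If that dimension is smaller than $m$, all tuples below have this smaller length, which only helps the estimates.

**Lemma 1.** *Run the learner on $u$. For each $t\le m$, given $\omega$, the first $t$ labels have density*
$$y\longmapsto\mathcal N\big(y;\bar u(A),K(A)\big),$$
*where $A=A(\omega,y)$ consists of the first $t$ points selected on answers $y$. For $t=m$,*
$$\mathbb E\big[(y-\bar u(A))^\top K(A)^{-1}(y-\bar u(A))\big]\le m,$$
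*and, given $(\omega,y)$, the vector $Su$ is distributed as a constant plus $Z_A$.*

*Proof.* For a fixed tuple, $Su-W(A)y$ is uncorrelated with $y$ and hence independent of it. Its centered version is $Z_A$.

For adaptive points, argue by induction on $t$. Suppose that the law of $u$ given $(\omega,y_1,\dots,y_{t-1})$ is the one obtained by treating the points selected so far as fixed. These variables determine $x_t$. Therefore the conditional law of $y_t$, and the updated law of $u$, are also those for fixed points. Multiplying the conditional densities gives the stated density. The quadratic form is the sum of the squared standardized prediction errors, each of which is conditionally standard normal. ∎

### 4.2 An accurate learner selects a balanced sample

We first record that a Gaussian vector cannot be predicted to within a small fraction of its mean norm.

**Lemma 2.** *Let $Z=\sum_ig_iz_i$ with $\sum_i\|z_i\|<\infty$, and let $M=\mathbb E\|Z\|>0$. For all $z\in\mathcal Z$ and $s>0$,*
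$$\Pr(\|Z-z\|\le sM)\le2\sqrt s.$$

*Proof.* We may assume that $s\le1/4$. Let $\nu$ be the supremum of the standard deviation of $\lambda(Z)$ over linear functionals $\lambda$ of norm at most one.

If $\nu>\sqrt s\,M/2$, take a functional whose standard deviation exceeds $\sqrt s\,M/2$. The bound on the normal density gives a probability of at most $4\sqrt{s/(2\pi)}\le2\sqrt s$.

Otherwise, the Gaussian Poincaré inequality gives $\operatorname{Var}\|Z-z\|\le\nu^2\le sM^2/4$. By symmetry and the triangle inequality, $\mathbb E\|Z-z\|\ge M$. Chebyshev's inequality bounds the probability by $4s/9$. ∎

From now on, let $\mathcal Z$ have cotype $q$ with constant $\Gamma$, and put
$$\rho=\frac{4\Gamma r}{\varepsilon^2c\,(\varepsilon k)^{1/q}}.$$

**Lemma 3.** *When the learner is run on $u$, the event $G=\{\mathcal I(A)\le4r/\varepsilon^2\}$ has probability at least $1-\delta-3\varepsilon$. On $G$, at most $\varepsilon k$ indices $j$ satisfy $\|R_A\varphi_j\|>\rho$.*

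*Proof.* By (2), the error on $u$ is at most $r$ with probability at least $1-\delta-2\varepsilon$. By Lemmas 1 and 2, the conditional probability of this, given any $(\omega,y)$ outside $G$, is at most $2\sqrt{r/\mathcal I(A)}\le\varepsilon$. This proves the first claim.

By Jensen's inequality, deleting independent centered terms from $Z_A$ does not increase its expected norm. Hence
$$\mathcal I(A)\ge c\,\mathbb E\Big\|\sum_jg_jR_A\varphi_j\Big\|\ge\frac c\Gamma\Big(\sum_j\|R_A\varphi_j\|^q\Big)^{1/q}.$$
The second claim follows from the definition of $\rho$. ∎

### 4.3 Balance for a function outside the representation

Lemma 3 does not yet give a non-adaptive learner, since both the sample and the weights depend on the functions being balanced. We now remove this dependence.

A superscript $(j)$ means that $\varphi_j$ has been deleted from $\Phi$, with $b$ and $c$ unchanged. Thus $\Pr^{(j)}$ is the law of $(\omega,y)$ when the input is $u-c(b+g_j)\varphi_j$. Under $\Pr^{(j)}$, the law of the pair $(A,W^{(j)}(A))$ does not involve $\varphi_j$.

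**Lemma 4.** *For every $\Phi\in\mathcal F^k$,*
$$\frac1k\sum_{j=1}^k{\Pr}^{(j)}\Big(\|R^{(j)}_A\varphi_j\|\le2\rho\ \text{ and }\ \sigma\,\mathbb E_\xi\|W^{(j)}(A)\xi\|\le\frac{12r}{\varepsilon^2}\Big)\ge1-\delta-8\varepsilon.$$

*Proof.* Fix $(\omega,y)$, which determines $A$, and omit $A$ from the notation. Put
$$v_j=c\varphi_j(A),\qquad z=y-\bar u(A),\qquad h_j=v_j^\top K^{-1}v_j,\qquad t_j=v_j^\top K^{-1}z.$$
Since $K^{(j)}=K-v_jv_j^\top\succeq K_0\succ0$, we have $h_j<1$. Since $\sum_jv_jv_j^\top\preceq K$, Lemma 1 gives
$$\sum_jh_j\le m,\qquad \mathbb E\sum_jt_j^2\le\mathbb E\,z^\top K^{-1}z\le m.\tag{3}$$

*Stability of the weights.* By definition,
$$WK=W^{(j)}K^{(j)}+c(S\varphi_j)v_j^\top=W^{(j)}K+c(R^{(j)}\varphi_j)v_j^\top.$$
Multiply by $K^{-1}$, and then apply the result to $v_j$. This gives
$$W=W^{(j)}+c(R^{(j)}\varphi_j)(K^{-1}v_j)^\top,\qquad R\varphi_j=(1-h_j)R^{(j)}\varphi_j.\tag{4}$$

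Define the event
$$E_j=G\cap\{h_j\le1/2\}\cap\{\|R\varphi_j\|\le\rho\}.$$
On $E_j$, (4) gives $\|R^{(j)}\varphi_j\|\le2\rho$.

For the noise term, Jensen's inequality gives $\sigma\mathbb E_\xi\|W\xi\|\le\mathcal I(A)$ and $c\|R\varphi_j\|\le\sqrt{\pi/2}\,\mathcal I(A)$. Also $\sigma^2|K^{-1}v_j|^2\le h_j$, because $K\succeq\sigma^2I$. By (4), on $E_j$,
$$\sigma\mathbb E_\xi\|W^{(j)}\xi\|\le\big(1+2\sqrt{h_j}\big)\mathcal I(A)\le12r/\varepsilon^2.$$
So $E_j$ implies the event in the statement.

By (1) and (3), at most $2m\le\varepsilon k$ indices have $h_j>1/2$. Combining this with Lemma 3,
$$\frac1k\sum_j\Pr(E_j)\ge1-\delta-5\varepsilon.\tag{5}$$

*Stability of the queries.* At a given $(\omega,y)$, the learner selects the same points whichever input produced the labels. By Lemma 1, the likelihood ratio is therefore a ratio of Gaussian densities on the same tuple:
$$\frac{d\Pr^{(j)}}{d\Pr}(\omega,y)=\frac{\mathcal N(z;-bv_j,K-v_jv_j^\top)}{\mathcal N(z;0,K)}=\frac1{\sqrt{1-h_j}}\exp\Big(-\frac{t_j^2+2bt_j+b^2h_j}{2(1-h_j)}\Big).$$
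The last equality follows from $\det(K-v_jv_j^\top)=(1-h_j)\det K$ and the Sherman–Morrison formula.

On $E_j$, the ratio is at least $1-D_j$, where $D_j=t_j^2+2b|t_j|+b^2h_j$. Hence $\Pr^{(j)}(E_j)\ge\Pr(E_j)-\mathbb ED_j$. By (3), the Cauchy–Schwarz inequality and (1),
$$\frac1k\sum_j\mathbb ED_j\le(1+b^2)\frac mk+2b\sqrt{\frac mk}\le3\varepsilon.$$
Together with (5), this proves the lemma. ∎

### 4.4 From representations to the whole class

The minimax argument needs the weights to stay in a compact set. The following lemma is proved in Appendix A.

**Lemma 5.** *There is a compact set $\mathcal C\subset\mathcal Z$ such that, for every $\Phi\in\mathcal F^k$ and every $j$, all entries of $W^{(j)}(A)$ lie in $\mathcal C$ with $\Pr^{(j)}$-probability at least $1-\varepsilon$.*

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, let $\sigma\ge0$, and let $\mathcal Z$ have cotype $q$ with constant $\Gamma$. Suppose that some learner with $m\ge1$ labels is $(r,\delta)$-accurate, where $r>0$. For every $\eta\in(0,1)$, there is a weighting learner with at most $m$ labels that is $(r',\delta+\eta)$-accurate, with $r'$ as follows.*

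*(a) If $\mathcal F$ is symmetric and has type $p$ with constant $T$, then*
$$r'=C_\eta\,T\,\Gamma\,m^{1/p-1/q}\,r.$$

*(b) For any convex $\mathcal F$,*
$$r'=C_\eta\,\Gamma\,m^{1-1/q}(\ln2m)^{3/2-1/q}\,r.$$

*The constant $C_\eta$ depends only on $\eta$.*

*Proof.* Let $\varepsilon=\eta/10$, and suppose for now that (1) holds. Let $\mathcal W$ be the set of pairs $(A,W)$ with points in $\mathcal X_0$, weights in $\mathcal C\cup\{0\}$, and $\sigma\mathbb E\|W\xi\|\le12r/\varepsilon^2$. This is a nonempty compact metric space. For $f\in\mathcal F$, define the closed subset
$$B_f=\{(A,W)\in\mathcal W:\|Sf-Wf(A)\|\le2\rho\}.$$
Put $\alpha=1-\delta-9\varepsilon$.

Let $\mu$ be a distribution on a finite set $\mathcal F_0\subset\mathcal F$, and draw $\varphi_1,\dots,\varphi_k$ independently from $\mu$. By Lemmas 4 and 5, for some $j$ the pair $(A,W^{(j)}(A))$ generated under $\Pr^{(j)}$ belongs to $B_{\varphi_j}$ with overall probability at least $\alpha$. This pair is independent of $\varphi_j$. Hence some fixed pair belongs to $B_f$ for a set of $f$ of $\mu$-measure at least $\alpha$.

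Pairs have only finitely many membership patterns in the sets $B_f$, $f\in\mathcal F_0$. The minimax theorem for finite games thus gives a distribution $\nu$ on $\mathcal W$ with $\nu(B_f)\ge\alpha$ for all $f\in\mathcal F_0$.

The probability measures on $\mathcal W$ form a weakly compact set. Each set $\{\nu:\nu(B_f)\ge\alpha\}$ is weakly closed, because $B_f$ is closed. We have shown that any finitely many of these sets intersect. Therefore a single $\nu$ satisfies $\nu(B_f)\ge\alpha$ for every $f\in\mathcal F$.

The weighting learner draws $(A,W)\sim\nu$, observes the labels $y$ at $A$, and outputs $Wy$. By Markov's inequality, $\sigma\|W\xi\|\le12r/\varepsilon^3$ except with probability $\varepsilon$. So its error is at most
$$2\rho+12r/\varepsilon^3$$
with probability at least $1-\delta-10\varepsilon$. It remains to choose the parameters.

For (a), take $b=0$, $k=\lceil m/\varepsilon^2\rceil$ and $c=\varepsilon/(2Tk^{1/p})$. Then (1) follows from Definition 2 and Markov's inequality, and
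$$2\rho=16\,T\Gamma\varepsilon^{-3-1/q}k^{1/p-1/q}r\le32\,T\Gamma\varepsilon^{-5}m^{1/p-1/q}r.$$

For (b), put $b=\sqrt{2\ln(2k/\varepsilon)}$ and $c=1/(4bk)$. Let $k$ be the smallest integer that satisfies the first condition in (1), so that $k=O_\varepsilon(m\ln2m)$. With probability at least $1-\varepsilon$, all $|g_j|\le b$, and then every coefficient $c(b+g_j)$ lies in $[0,1/(2k)]$. Since $\mathcal F$ is convex and contains $0$, the second condition in (1) holds. Finally, $2\rho=O_\varepsilon(\Gamma\,b\,k^{1-1/q}r)$, which is the stated bound. ∎

The same comparison holds for rates in expectation. Let $e^{\rm ada}(m)$ and $e^{\rm non}(m)$ be the infimum of $\sup_f\mathbb E\|\hat S-Sf\|$ over all learners and over non-adaptive learners with $m$ labels, respectively.

**Corollary 1.** *Let $\gamma=1/p-1/q$ in case (a) and $\gamma=1-1/q$ in case (b). If $e^{\rm ada}(m)=O(m^{-a})$ for some $a>\gamma$, then $e^{\rm non}(m)=O(m^{-a'})$ for every $a'<a-\gamma$.*

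*Proof.* Markov's inequality and Theorem 1, with $\delta=\eta=1/8$, give an $(r',1/4)$-accurate weighting learner with $r'=O(m^{\gamma-a}\ln^{3/2}2m)$. Run it $N$ times independently. Return an output that lies within $2r'$ of more than half of the outputs, or zero if there is none. By Hoeffding's inequality, the error is at most $3r'$ except with probability $e^{-N/8}$.

Let $D=\sup_f\|Sf\|$, and replace any answer of norm above $D+3r'$ by zero. This gives $e^{\rm non}(Nm)\le6r'+2De^{-N/8}$. Take $N=\lceil8a\ln2m\rceil$. ∎

**Exponential rates.** At constant confidence, Theorem 1 keeps the budget and multiplies the error by a polynomial. If an adaptive learner converges exponentially fast on a convex class, so does a weighting learner. The separation familiar from thresholds cannot occur.

**Kernel classes.** Take the unit ball of the reproducing kernel Hilbert space of a continuous kernel, with error measured in $L_2(Q)$. Then $p=q=2$, and adaptivity gains only a constant. This holds for every target $Q$, every set $\mathcal X_0$ and every noise level.

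**Remark 1 (Randomization is necessary).** Let $\mathcal X=\mathcal X_0=\{1,\dots,n\}$ and $\sigma=0$. Let $Sf$ be the mean of $f$, and let
$$\mathcal F=\Big\{a\mathbf 1+v:\ |a|\le1,\ \sum_i|v_i|\le m\Big\}.$$
One uniformly random label has expected error at most $2m/n$. A deterministic learner that queries the set $A$ on the zero input cannot distinguish the two functions $\pm(\mathbf 1-\mathbf 1_A)\in\mathcal F$. With $m$ labels, its error is therefore at least $1-m/n$. The ratio is unbounded as $n\to\infty$. So the deterministic comparison of Krieg, Novak and Ullrich does not extend to function values for general estimands, whereas the randomized comparison does.

## 5 Tightness of the bounds

We show that the factor in Theorem 1(a) is attained, even against nonlinear non-adaptive learners with a larger budget. The construction follows the two-stage, mixed-norm idea of Heinrich (2023, 2024). In our running example, the adaptive learner screens every ward briefly and then examines a few wards in full.

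**Theorem 2.** *Let $1\le p\le2\le q\le\infty$, and let $\lambda\ge1$ be an integer. Put $q_0=q$ if $q<\infty$, and $q_0=\max(2,\ln m)$ otherwise. Let $L=100\lambda\lceil q_0\rceil$, and suppose that $m\ge4L$. There is a noiseless problem with a symmetric class of type $p$ with $T=1$, and a loss of cotype $q$ with $\Gamma=\sqrt{\pi/2}$, such that*
$$e^{\rm ada}(m)\le11\,L^{3/2}\,m^{-(1/p-1/q)},$$
*while no non-adaptive learner with $\lambda m$ labels is $(1/4,1/2)$-accurate.*

*Proof.* Let $d=\lceil q_0\rceil$, $N=\lfloor m/(2d)\rfloor$ and $\ell=\lfloor m/(2L)\rfloor$. Take $\mathcal X=\mathcal X_0=\{1,\dots,N\}\times\mathbb S^{L-1}$. For $z=(z_1,\dots,z_N)\in(\mathbb R^L)^N$, define
$$f_z(j,s)=\langle z_j,s\rangle,\qquad\mathcal F=\Big\{f_z:\sum_j|z_j|^p\le1\Big\},\qquad Sf_z=z,\qquad\|z\|=\Big(\sum_j|z_j|^q\Big)^{1/q}.$$

For the type bound, sum over blocks the inequality
$$\mathbb E\Big|\sum_ig_iz^i_j\Big|^p\le\Big(\sum_i|z^i_j|^2\Big)^{p/2}\le\sum_i|z^i_j|^p.$$
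For the cotype bound, use Jensen's inequality to move the expectation inside the outer $\ell_q$ norm, and apply cotype 2 of $\mathbb R^L$ in each block.

*The adaptive learner.* Query $d$ independent uniform directions in each block. If some label in a block exceeds $\tau=\ell^{-1/p}$ in absolute value, read that block exactly with $L$ more queries. Estimate all other blocks by zero. A block that is read has $|z_j|>\tau$, so at most $\ell$ blocks are read. The total number of labels is at most $dN+L\ell\le m$.

One coordinate of a uniform unit vector in $\mathbb R^L$ has density at most $\sqrt L/2$. A nonzero block is therefore missed with probability at most
$$\min\{1,\sqrt L\tau/|z_j|\}^d\le(\sqrt L\tau/|z_j|)^{q_0-p}.$$
It follows that
$$\mathbb E\sum_{j\text{ missed}}|z_j|^{q_0}\le(\sqrt L\tau)^{q_0-p}\sum_j|z_j|^p\le(\sqrt L\tau)^{q_0-p}.$$
So the expected error is at most $\sqrt L\,\ell^{-(1/p-1/q_0)}$. Now use $\ell\ge m/(4L)$ and $m^{1/q_0}\le e\,m^{1/q}$.

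*Non-adaptive learners.* Choose a block $J$ uniformly. Put $z_J=g/(2\sqrt L)$, with $g$ standard normal in $\mathbb R^L$, and set all other blocks to zero. By Chebyshev's inequality, $\Pr(f_z\notin\mathcal F)\le2/(9L)$.

Given the seed, at most $2\lambda m/L\le0.08N$ blocks receive $L/2$ or more queries. Suppose that $J$ is not one of them. Given $J$ and the labels, the component of $g$ orthogonal to the queried directions is standard normal in some dimension $n>L/2$. An error of at most $1/4$ requires this component to lie in a given ball of squared radius $L/4$. Centered balls have the largest Gaussian measure, so this has probability at most
$$\Pr(\chi_n^2\le n/2)\le8/n\le16/L.$$
Since $L\ge200$, with probability above $1/2$ we have both $f_z\in\mathcal F$ and an error above $1/4$. ∎

For finite $q$, the number $L$ does not depend on $m$, so the largest possible gain has order exactly $m^{1/p-1/q}$. For $q=\infty$, and for Theorem 1(b), the bounds are tight up to logarithms.

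## 6 A learning objective for bounded labels

A basic class is the set of all labelings $\mathcal F=[-1,1]^n$ of a pool $\mathcal X=\mathcal X_0=\{1,\dots,n\}$. Its type 2 constant grows with $n$, so the dimension-free bound supplied by Theorem 1 is $\sqrt m$. We show that the true gain is constant, and that an explicit objective describes the minimax risk.

Let $\sigma=0$ and $1\le m\le n$, and let $S$ be any matrix, with columns $S_i$ and Euclidean loss. Consider inclusion probabilities $\pi\in[0,1]^n$ with $\sum_i\pi_i=m$, and a matrix $W$ with columns $W_i$, where $W_i=0$ whenever $\pi_i=0$. With the convention $0/0=0$, define
$$\mathcal O(\pi,W)=\underbrace{\max_{f\in[-1,1]^n}|(S-W)f|^2}_{\text{squared imbalance}}+\underbrace{\sum_i\frac{1-\pi_i}{\pi_i}|W_i|^2}_{\text{weight penalty}}.$$

**Theorem 3.** *For every feasible $(\pi,W)$, some weighting learner with $m$ labels has worst-case mean squared error at most $2\,\mathcal O(\pi,W)$. Every adaptive learner with $m$ labels has worst-case mean squared error at least $\frac1{117}\inf\mathcal O$.*

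Theorem 3 is proved in Appendix B. It applies to any collection of subgroup means, contrasts or least-squares coefficients. The budget and the error criterion are the same on both sides.

## 7 Discussion

We have determined the largest polynomial advantage of adaptive label queries for linear estimation over convex classes. The proof rests on a counting argument: $m$ labels cannot be sensitive to each of many more than $m$ functions mixed into the input. Convexity makes such mixtures admissible. The factor $m^{1/p-1/q}$ is the cost of fitting the mixture inside the class and then isolating one of its components in the loss.

Our results have limitations. The weighting learner of Theorem 1 comes from a minimax argument, and we give no efficient way to find it. It chooses its own sampling distribution, so we make no claim about samples drawn from a distribution given in advance. Our guarantees are worst-case over the class, and adaptivity may help more on particular functions. Finally, we have not treated non-compact classes, and the logarithmic factors for $q=\infty$ and for non-symmetric classes may not be optimal.

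## Appendix A: Proof of Lemma 5

We consider all representations of length at most $k$ at once, and omit the superscript $(j)$. Since $\mathcal F$ is bounded, there is $B\ge1$ such that, for all of them, $|\bar u(x)|\le B$ and the diagonal entries of $K(A)$ are at most $B^2$.

Let $\Delta_t=\det K_0(x_1,\dots,x_t)$. This is a positive function of $(\omega,y_1,\dots,y_{t-1})$ that does not depend on the representation. We claim that there are constants $\gamma_t>0$ such that
$$\Pr(\Delta_t<\gamma_t)\le t\varepsilon/m\qquad\text{for every representation.}$$

For $t=1$, this holds because $\Delta_1$ is a positive function of $\omega$ alone. Assume that it holds for $t$. On the event $\{\Delta_t\ge\gamma_t\}$, we have $\det K\ge\gamma_t$ and $K\preceq tB^2I$ for the first $t$ points. Also $|y-\bar u(A)|^2\ge|y|^2/2-tB^2$. By Lemma 1, the density of the first $t$ labels on this event is at most $\gamma_t^{-1/2}e^{-|y|^2/(4tB^2)}$. Therefore
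$$\Pr(\Delta_t\ge\gamma_t,\ \Delta_{t+1}<\gamma)\le\gamma_t^{-1/2}\,\mathbb E_\omega\int_{\mathbb R^t}\mathbf 1\{\Delta_{t+1}(\omega,y)<\gamma\}\,e^{-|y|^2/(4tB^2)}\,dy.$$
The right-hand side does not depend on the representation. It tends to zero as $\gamma\downarrow0$, by dominated convergence. Choosing $\gamma_{t+1}$ so that it is at most $\varepsilon/m$ proves the claim.

With probability at least $1-\varepsilon$, we thus have $\Delta_m\ge\gamma_m$. On this event,
$$\|K(A)^{-1}\|_{\rm op}\le\|K_0(A)^{-1}\|_{\rm op}\le\Lambda^2:=(mB^2)^{m-1}/\gamma_m.$$
Each $\psi\in\Psi$ satisfies $\psi(A)^\top K(A)^{-1}\psi(A)\le1$, and hence $|K(A)^{-1}\psi(A)|\le\Lambda$. The members of $\Psi$ are multiples of members of $\mathcal F$, with multipliers summing to at most $ck+1$. So every entry of $W(A)$ lies in the compact set
$$\mathcal C=\Lambda(ck+1)\,S(\mathcal F-\mathcal F).\qquad∎$$

## Appendix B: Proof of Theorem 3

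**Upper bound.** Srinivasan (2001) shows that for $\pi\in[0,1]^n$ with integer sum $m$, there is a random set $A$ of size exactly $m$ with $\Pr(i\in A)=\pi_i$ and $\Pr(i,j\in A)\le\pi_i\pi_j$ for $i\ne j$. The covariance matrix $C$ of the inclusion indicators has nonpositive off-diagonal entries and zero row sums. Hence $C\preceq2\operatorname{diag}(C)$.

The estimate $\sum_{i\in A}W_if_i/\pi_i$ has mean $Wf$. Its total variance is at most $2\sum_i|W_i|^2(1-\pi_i)/\pi_i$. Adding the squared bias proves the first claim.

**Lower bound.** Fix a learner with finite worst-case mean squared error $r^2$. We may assume that it queries a set $A$ of exactly $m$ distinct points.

Let $\Sigma$ be an $n\times n$ correlation matrix, and let $V_i$ be the columns of $V=\Sigma^{1/2}$. Draw $z\sim\mathcal N(0,I_n)$, and put
$$a_i=\langle V_i,z\rangle,\qquad\theta_i=\tfrac12\sin(a_i/2),\qquad\theta_i'=\tfrac14\cos(a_i/2).$$
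Given $z$, draw independent labels $f_i\in\{\pm1\}$ with means $\theta_i$, and run the learner on $f$. Define
$$\pi_i=\Pr(i\in A),\qquad\kappa_i=\mathbb E\big[\theta_i'\,\mathbf 1\{i\notin A\}\big].$$
Both are continuous in $\Sigma$, because $\Pr(i\in A\mid z)$ is a fixed polynomial in $\theta$. Since $\mathbb E[1-\cos(a_i/2)]\le1/8$,
$$\pi_i\le1/2\quad\Longrightarrow\quad\kappa_i\ge3/32.\tag{6}$$

Given $z$, the seed and the observed labels, the unobserved labels are independent and have variance at least $3/4$. Hence
$$r^2\ge\tfrac34\sum_i(1-\pi_i)|S_i|^2.\tag{7}$$

*An information bound.* We follow the proof of the van Trees inequality (Gill and Levit, 1995). Given the seed, the joint density of $z$ and a feasible transcript is $\mathcal N(z;0,I)\prod_{i\in A}(1+f_i\theta_i)/2$. The negative gradient of its logarithm in $z$ is
$$s=z-\sum_{i\in A}\frac{f_i\theta_i'}{1+f_i\theta_i}V_i.$$
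Given $z$ and the seed, the terms of the sum are martingale differences in the order of querying. The conditional variance of each scalar coefficient is $\theta_i'^2/(1-\theta_i^2)\le1/12$. Thus
$$\mathbb E\,ss^\top\preceq J:=I+\tfrac1{12}V\operatorname{diag}(\pi)V.$$

By integration by parts in $z$, any square-integrable function of the seed and the transcript is uncorrelated with $s$. This applies to $\hat S$ and to $f_i\mathbf 1\{i\in A\}$. Averaging over the unobserved label and integrating by parts again,
$$\mathbb E[f_is]=\mathbb E[\theta_i\mathbf 1\{i\notin A\}s]=\kappa_iV_i.$$
Therefore $\mathbb E[(Sf-\hat S)s^\top]=H:=S\operatorname{diag}(\kappa)V$. Expanding $\mathbb E|Sf-\hat S-HJ^{-1}s|^2\ge0$ gives
$$r^2\ge\operatorname{tr}(HJ^{-1}H^\top).\tag{8}$$

*A self-consistent prior.* For a matrix $U$ of the same shape as $S$, let
$$M_U=S\operatorname{diag}(\kappa)-U\operatorname{diag}(\sqrt\pi),$$
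where $\kappa$ and $\pi$ are those induced by $\Sigma$. For another correlation matrix $\Sigma'$, define, with the Frobenius norm $\|\cdot\|_{\rm Fr}$,
$$\Theta(\Sigma,\Sigma')=\min_U\Big\{\operatorname{tr}(M_U\Sigma'M_U^\top)+12\|U\|_{\rm Fr}^2\Big\}.$$
By the ridge regression formula, $\Theta$ is jointly continuous, and $\Theta(\Sigma,\Sigma)$ equals the right-hand side of (8). As a minimum of affine functions, $\Theta$ is concave in $\Sigma'$.

Kakutani's fixed-point theorem therefore gives a $\Sigma$ that maximizes $\Theta(\Sigma,\cdot)$. Fix this $\Sigma$, so that $\max_{\Sigma'}\Theta(\Sigma,\Sigma')\le r^2$. The expression in braces is convex and coercive in $U$ and affine in $\Sigma'$, so we may exchange the maximum and the minimum. A convex function on the cube is maximized at a sign vector $f$, for which $ff^\top$ is a correlation matrix. Hence some $U$ satisfies
$$\max_{f\in[-1,1]^n}|M_Uf|^2+12\|U\|_{\rm Fr}^2\le r^2.\tag{9}$$

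*The weights.* Put $W_i=\sqrt{\pi_i}\,U_i/\kappa_i$ if $\pi_i\le1/2$, and $W_i=S_i$ otherwise. Then $(S-W)f=M_Uf'$, where $f'_i=f_i/\kappa_i$ on the first group of indices and $f'_i=0$ on the second.

By (6) and (9), the squared imbalance and the weight penalty of the first group sum to at most $(32/3)^2r^2$. By (7), the penalty of the second group is at most
$$2\sum_i(1-\pi_i)|S_i|^2\le\tfrac83r^2.$$
Since $\sum_i\pi_i=m$, the pair $(\pi,W)$ is feasible, and $\mathcal O(\pi,W)\le117\,r^2$. ∎
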